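\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\zip}{\mathsf{zip}}
\newcommand{\ms}{\mathsf{morse}}
\newcommand{\fib}{\mathsf{fib}}
\newcommand{\fs}[1]{\mathsf{#1}}
\newcommand{\nat}{\mathbf{N}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Pair}{\mathrm{Pair}}
\newcommand{\Loop}{\mathrm{Loop}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Stream Universality by a Single Zip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morphic streams can be specified without branching symbols, and it is
decidable whether a finite-state function is productive on such a stream. We
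show that a single application of $\zip$ changes this completely. For every
morphic stream $a$ that is not ultimately periodic there is a binary morphic
stream $u$ such that every computable stream over a finite alphabet equals
$f(\zip(a,u))$ for some finite-state function $f$. Productivity of this term is
$\Pi^0_2$-complete, with $f$ as the only input. It follows that a morphic
stream has a decidable monadic theory jointly with every morphic stream if and
only if it is ultimately periodic.
\end{abstract}

\section{Introduction}

An infinite sequence of data elements, or \emph{stream}, is conveniently
described by rewrite rules over the constructor `:', which prefixes an element
to a stream. For instance, the rules
\[
\begin{array}{rcl@{\qquad}rcl}
\fib &\to& 0:\fs{c} & \fs{h}(0:\sigma) &\to& 0:1:\fs{h}(\sigma)\\
\fs{c} &\to& 1:\fs{h}(\fs{c}) & \fs{h}(1:\sigma) &\to& 0:\fs{h}(\sigma)
\end{array}
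\]
describe the Fibonacci stream, the fixed point of the morphism $0\mapsto01$,
$1\mapsto0$. Such fixed points and their letter-to-letter images are called
\emph{morphic}. Other examples are the Thue--Morse stream $\ms$ and the
characteristic sequence of the squares. A term is \emph{productive} if
rewriting it yields arbitrarily many elements.

Zantema and Raffelsieper~\cite{ZR09} characterized productivity of all ground
terms by balanced outermost termination of an extended system. Their method can
handle functions whose rate of output depends on the data. It is supported by
termination tools if there are no data rules and no \emph{branching} symbols,
that is, symbols with several stream arguments. The standard branching symbol
is given by
\[ \zip(x:\sigma,\tau)\to x:\zip(\tau,\sigma). \]
They leave techniques for the branching case as future work.

We ask how much is added by the least possible amount of branching. Two morphic
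streams $a$ and $u$ are zipped once, and the result is passed to a finite-state
function, such as
\[
\begin{array}{rcl@{\qquad}rcl@{\qquad}rcl}
\fs{f}(0:\sigma)&\to&\fs{f}_0(\sigma) &
\fs{f}_0(0:\sigma)&\to&0:\fs{f}(\sigma) &
\fs{f}_0(1:\sigma)&\to&\fs{f}(\sigma)\\
\fs{f}(1:\sigma)&\to&\fs{f}_1(\sigma) &
\fs{f}_1(0:\sigma)&\to&\fs{f}(\sigma) &
\fs{f}_1(1:\sigma)&\to&1:\fs{f}(\sigma),
\end{array}
\]
which keeps the elements on which $a$ and $u$ agree. No output of $\zip$ or of
the function is ever fed back. One may expect such terms to be easy. Without
$\zip$ the output is finite or morphic~\cite{Dek94}, and one can decide
which~\cite{CT02}. With $\zip$ the specification is flat in the sense
of~\cite{EGH08}, so its data-oblivious productivity is decidable.

Our main result is that these terms define all computable streams over finite
alphabets, and that the first argument of $\zip$ may be prescribed. For
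\emph{every} morphic $a$ that is not ultimately periodic there is one morphic
$u$ such that $f(\zip(a,u))$ yields all these streams as $f$ ranges over the
finite-state functions. If $a$ is ultimately periodic, then $\zip(a,u)$ is
always morphic. So there is no intermediate case: even $\ms$ and $\fib$ are one
$\zip$ away from universality.

The difficulty is that we cannot design $a$, while $u$ on its own is too weak
to compute. The computation therefore takes place in the positions at which
factors of $u$ occur, and $a$ serves as a ruler for measuring them. If $a$ has
long periodic factors, their ends are visible marks on the ruler. Streams like
$\ms$ and $\fib$ have no such marks. There we let $u$ contain displaced copies
of factors of $a$, and test whether a displacement is zero by comparing the
copy with $a$. Short copies may match by accident, and a morphism cannot avoid
generating them. The key step, Lemma~\ref{lem:cancel}, makes all accidental
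matches cancel modulo two.

Productivity of unrestricted specifications is known to be
$\Pi^0_2$-complete~\cite{EGH09}, and unary polymorphic stream equations are
Turing-complete~\cite{SB12}. Those constructions draw their power from the
recursion in the specification. Proof methods for branching specifications,
based on context-sensitive termination, were given in~\cite{ZR10,EH11}. Closest
to our result is work on monadic second-order theories. Carton and
Thomas~\cite{CT02} proved decidability for $(\nat,<)$ with one morphic
predicate, leaving the case of several open. Semenov~\cite{Sem84} constructed
two effectively almost periodic words, tailored to encode Turing machines,
whose joint theory is undecidable. Berth\'e et al.~\cite{BKN} survey the
subject and give classes of predicates that can be combined without losing
decidability. Our theorem determines exactly which morphic predicates belong to
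an undecidable morphic pair.

\section{The Main Result}

All alphabets are finite, and letters are data constants without rewrite rules.
We identify streams with infinite words. Positions are counted from $0$, and
$a(i)$ is the letter of $a$ at position $i$. For a word $w=d_1\cdots d_n$ we
abbreviate $d_1:\cdots:d_n:t$ to $w:t$.

\begin{definition}
A \emph{finite-state function} is given by finitely many unary symbols, one of
them initial, with exactly one rule $f(d:\sigma)\to w:f'(\sigma)$ for each
symbol $f$ and letter $d$. The word $w$ may be empty. The finite or infinite
output on a stream $a$ is called a \emph{transduct} of $a$.

Let $\varphi$ be a non-erasing morphism with $\varphi(s)=sw$ for a letter $s$
and a non-empty word $w$, and let $\pi$ map letters to letters. Then
$\varphi^\omega(s)=s\,w\,\varphi(w)\varphi^2(w)\cdots$ is a fixed point of
$\varphi$, and the stream $\pi(\varphi^\omega(s))$ is called \emph{morphic}.
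\end{definition}

As in the introduction, a morphic stream is specified by the productive term
$\pi(s:\fs{c})$ with $\fs{c}\to w:\varphi(\fs{c})$, where $\varphi$ and $\pi$
are finite-state functions with one state. All these rules can be unfolded to
the format of~\cite{ZR09}. For morphic $a,u$, the term $f(\zip(a,u))$ is
productive exactly if the transduct of $a(0)u(0)a(1)u(1)\cdots$ under $f$ is
infinite. Finite-state functions are effectively closed under composition.

We use two known results. Every infinite transduct of a morphic stream is
morphic (Dekking~\cite{Dek94}). For every morphic stream $a$, the monadic
second-order theory of $(\nat,<,a)$, with one predicate for each letter, is
decidable (Carton and Thomas~\cite{CT02}).

\begin{definition}
A computable stream is \emph{universal} if from every Turing machine that prints
a finite or infinite word on a write-only tape one can compute a finite-state
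function mapping the stream to that word.
\end{definition}

It is known that some computable stream has all others as transducts,
see~\cite{EKSW15}. We include the argument, since we need it to be effective.

\begin{proposition}\label{prop:univ}
There is a universal stream $\Omega$ over $\{0,1\}$. Every computable stream
that has an infinite suffix of $\Omega$ as a transduct is universal.
\end{proposition}

\begin{proof}
Simulate all machines in a dovetailed fashion. Whenever machine $i$ prints the
$j$-th letter of its alphabet, append $1^{e(i,j)}0$ to $\Omega$, where $e$ is a
computable pairing function. A given machine has finitely many such codes, so a
finite-state function can translate them and erase all others. For the second
claim, a fixed finite-state function restores the missing prefix of $\Omega$,
and we compose.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
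Let $a$ be a morphic stream.
\begin{enumerate}
\item If $a$ is ultimately periodic, then for every morphic $u$ the stream
$\zip(a,u)$ is morphic, and it is decidable, given a finite-state function $f$,
whether $f(\zip(a,u))$ is productive.
\item If $a$ is not ultimately periodic, then there is a morphic stream $u$ over
$\{0,1\}$ such that $\zip(a,u)$ is universal. For this $u$, the set of
finite-state functions $f$ for which $f(\zip(a,u))$ is productive is
$\Pi^0_2$-complete.
\end{enumerate}
\end{theorem}

The first part follows from the results just quoted: $\zip(a,u)$ is a transduct
of $u$, and a monadic sentence can say that $f$ gives output infinitely often.
In the second part, $\Pi^0_2$-completeness follows from universality, since it
is $\Pi^0_2$-complete whether a machine prints infinitely many letters.

It remains to construct $u$. The characteristic sequence of some letter of $a$
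is morphic and not ultimately periodic, and a partner for that sequence is also
a partner for $a$. So \emph{in the next three sections $a$ is a morphic stream
over $\{0,1\}$ that is not ultimately periodic}. By
Proposition~\ref{prop:univ} it suffices to give a binary morphic $u$ and a
finite automaton that reads the pairs $(a(i),u(i))$ and writes an infinite
suffix of $\Omega$.

\section{Two Kinds of Morphic Streams}

In this section we first collect tools for building morphic streams, and then
split the proof into two cases.

Sequences of numbers or words need only be defined from some index on. By an
\emph{LRS} we mean a linear recurrence sequence of integers. These are closed
under sums, differences, partial sums and substitutions $n\mapsto cn+d$ with
$c\ge1$. An LRS is \emph{dominated}, with \emph{rate} $\rho$, if it equals
$P(n)\rho^n+O(\mu^n)$, where $0\le\mu<\rho$ and $P$ is a real polynomial with
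positive leading coefficient. A sequence of words is \emph{HD0L} if it has the
form $F(n)=h(\varphi^{n-n_0}(w))$ for a word $w$ and possibly erasing morphisms
$h,\varphi$.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] HD0L sequences are closed under termwise concatenation and under
substitutions $n\mapsto cn+d$ with $c\ge1$.
\item[(b)] Let $X_1,\dots,X_r$ be sequences of words. Suppose that for $n\ge n_0$
each $X_i(n+1)$ is a concatenation, following a pattern independent of $n$, of
words $X_j(n)$ and words $Y(n)$ with $Y$ HD0L. Then each $X_i$ is HD0L.
\item[(c)] If $F$ is HD0L and $w$ is a word, then $wF(n_0)F(n_0+1)\cdots$ is
finite or morphic.
\item[(d)] If $\ell$ is a dominated LRS, then $0^{\ell(n)}$ is HD0L.
\item[(e)] If $F$ is HD0L, then there is $r\ge1$ such that each sequence
$n\mapsto|F(rn+j)|$ is eventually zero or a dominated LRS.
\end{enumerate}
\end{lemma}

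\begin{proof}
For (a), take disjoint unions of alphabets and powers of $\varphi$. For (b),
generate all $Y$ by common morphisms $h,\varphi$ from a common index $n_0$. Add
letters $e_i$ with $h(e_i)=X_i(n_0)$, and let $\varphi(e_i)$ be the prescribed
concatenation of letters $e_j$ and start words of the $Y$. For (c), add a letter
$s$ with $h(s)=w$, and let $\varphi(s)$ be $s$ followed by the start word of $F$.
Then apply Cobham's theorem that the image of $\varphi^\omega(s)$ under $h$ is
finite or morphic even if the morphisms are erasing~\cite[Chapter~7]{AS03}.

The length sequences of HD0L sequences are exactly the $\nat$-rational
sequences. In these terms (d) is Soittola's theorem~\cite{Soi76} and (e) is
Berstel's theorem; see~\cite[Chapter~8]{BR11} for both.
\end{proof}

A word $w$ has \emph{period} $p\ge1$ if $w(i)=w(i+p)$ whenever both sides are
defined. We write $\per(w)$ for the least period. If $p=\per(w)$, then the prefix
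of length $p$ is not a proper power, so its rotations are distinct. Hence two
occurrences in $w$ of the same factor of length at least $p$ have a distance
divisible by $p$.

\begin{definition}\label{def:kinds}
The stream $a$ has \emph{long periodic factors} if there are $p\ge1$ and
$0<\varepsilon\le1$ such that, for infinitely many $N$, the prefix of length $N$
ends in a word of period $p$ and length at least $N^\varepsilon$.

It has \emph{rigid blocks} if one can write $a=\pi(\varphi^\omega(s))$ and choose
a letter $b$ of $\varphi^\omega(s)$ such that, with $w_n=\pi(\varphi^n(b))$,
\begin{itemize}
\item $\varphi(b)$ contains $b$ at least three times,
\item there are $\lambda>\mu\ge1$ such that
$|\varphi^n(c)|=\gamma_c\lambda^n+O(\mu^n)$ for every letter $c$ of $\varphi(b)$,
with constants $\gamma_c\ge0$ and $\gamma_b>0$,
\item $\per(w_{n+1})>2|w_n|$ for all $n$.
\end{itemize}
\end{definition}

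The squares are of the first kind, and $\ms$ and $\fib$ of the second. The next
lemma shows that the two kinds cover all cases. Its classification of letters by
growth is the usual one, as in Pansiot~\cite{Pan84}.

\begin{lemma}\label{lem:kinds}
The stream $a$ has long periodic factors or rigid blocks.
\end{lemma}

\begin{proof}
Let $a=\pi(\varphi^\omega(s))$, where every letter of the alphabet $A$ occurs in
$\varphi^\omega(s)$. Consider the graph with an edge from $c$ to $c'$ for each
occurrence of $c'$ in $\varphi(c)$. After replacing $\varphi$ by a power, every
strongly connected component has a primitive matrix or the matrix $(0)$. Call a
component \emph{large} if its spectral radius exceeds $1$. The other components
have matrix $(0)$ or $(1)$. Call a letter \emph{slow} if it reaches no large
component. For a word $y$ of slow letters, $|\varphi^n(y)|$ is a polynomial in
$n$ for $n\ge|A|$.

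First assume that all letters are slow. Call $c$ bounded if $|\varphi^n(c)|$ is
bounded. The graph has no cycles other than loops, so there is an unbounded
letter $c$ all of whose other descendants are bounded. Then $\varphi(c)=xcy$,
where $xy$ is a non-empty word of bounded letters. Say $y$ is non-empty; the other
case is symmetric. The word $\varphi^n(c)$ ends in
$y\varphi(y)\cdots\varphi^{n-1}(y)$, and the sequence of words $\varphi^j(y)$ is
ultimately periodic. So for some fixed $p$ it has a factor of period $p$ and length
at least $n-O(1)$. It occurs in a prefix of $\varphi^\omega(s)$ whose length is
polynomial in $n$. Hence $a$ has long periodic factors.

Otherwise, choose a large component $C$ that reaches no other large component,
and let $\lambda$ be its spectral radius. Choose $b\in C$, and replace $\varphi$
by a power so that $\varphi(b)$ contains $b$ at least three times. Every letter
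$c$ reachable from $b$ is slow or in $C$. By the Perron--Frobenius theorem
$|\varphi^n(c)|=\gamma_c\lambda^n+O(\mu^n)$ for some $1\le\mu<\lambda$, with
$\gamma_c>0$ for $c\in C$. Put $w_n=\pi(\varphi^n(b))$ and $p_n=\per(w_n)$. Since
$\varphi^n(b)$ is a factor of $\varphi^{n+1}(b)$, the sequence $p_n$ is
non-decreasing. If it is bounded, then $a$ has long periodic factors, because
$|w_n|\ge3^n$ and $w_n$ occurs in a prefix of exponential length. So assume
$p_n\to\infty$.

Let $\ell_m=\min_{c\in C}|\varphi^m(c)|$, and let $m=m(n)$ be least with
$\ell_m>p_n$. Then $m\to\infty$ and $\ell_{m-1}\le p_n$. We claim that there is a
constant $e$ with $n<m+e$ for all large $n$. Call $cyc'$ a \emph{link} if it is a
factor of some $\varphi^j(b)$, with $c,c'\in C$ and $y$ a possibly empty word of
slow letters.

If there are finitely many links, choose $e$ such that all occur in
$\varphi^e(b)$, and suppose $n\ge m+e$. Then the image of every link under
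$\pi\varphi^m$ is a factor of $w_n$, and so has period $p_n$. Every $w_j$ is a
factor of $\pi(\varphi^m(bxb))$ for a factor $bxb$ of some $\varphi^i(b)$. Letters
of $C$ have images longer than $p_n$, so each factor of $w_j$ of length $p_n+1$
lies in the image of a link. Thus all $w_j$ have period $p_n$, a contradiction.

If there are infinitely many links, then the numbers $|\varphi^{|A|}(y)|\ge|y|$
are unbounded. Hence there are two links $cyc'$ and $cy'c'$ with the same end
letters for which the polynomials $|\varphi^m(y)|$ and $|\varphi^m(y')|$ differ.
Choose $e$ such that both occur in $\varphi^e(b)$, and suppose $n\ge m+e$. The
images of both links occur in $w_n$. The two occurrences of $\pi(\varphi^m(c))$
have a distance divisible by $p_n$, and so have those of $\pi(\varphi^m(c'))$.
Therefore $p_n$ divides $|\varphi^m(y)|-|\varphi^m(y')|$. For large $m$ this
number is non-zero and of absolute value less than $\ell_{m-1}\le p_n$, again a
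contradiction.

The claim gives $p_n\ge\ell_{m-1}\ge\ell_{n-e}$ for large $n$. So there are
$\gamma,\gamma'>0$ with $p_n\ge\gamma\lambda^n$ and $|w_n|\le\gamma'\lambda^n$ for
all $n$. Replacing $\varphi$ by $\varphi^r$ with $\gamma\lambda^r>2\gamma'$ yields
rigid blocks.
\end{proof}

\section{Long Periodic Factors}

In this section we assume that $a$ has long periodic factors, with constants $p$
and $\varepsilon$. Define $\delta(i)=1$ if $i\ge p$ and $a(i)\ne a(i-p)$, and
$\delta(i)=0$ otherwise. This stream is a transduct of $a$, hence morphic. It has
infinitely many ones, since $a$ is not ultimately periodic. First we find ones at
predictable positions that follow many zeros.

\begin{lemma}\label{lem:alarm}
For every $k\ge2$ there is a dominated LRS $N(m)$ of rate greater than $k$ such
that, for all large $m$, the stream $\delta$ has a $1$ at position $N(m)$
immediately preceded by at least $k^m$ zeros.
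\end{lemma}

\begin{proof}
Extend the runs of zeros given by Definition~\ref{def:kinds} up to the next $1$.
After halving $\varepsilon$, we get infinitely many positions $i$ with
$\delta(i)=1$ that are preceded by at least $i^\varepsilon$ zeros.

Write $\delta=\pi(v)$ with $v=\varphi^\omega(s)$. Passing to a power, assume that
$\varphi(c)$ and $\varphi^2(c)$ contain the same letters, for each $c$. Put
$h=\pi\varphi$, so that $\delta=h(\varphi^n(v))$ for all $n$. Whether
$h(\varphi^n(c))$ contains a $1$ does not depend on $n$. Call $c$ \emph{loud} if it
does. For loud $c$, let $\alpha_c(n)$ and $\beta_c(n)$ be the longest prefix and
suffix of $h(\varphi^n(c))$ consisting of zeros. If $\varphi(c)=yc'y'$ with $c'$
the first loud letter, then $\alpha_c(n+1)=h(\varphi^n(y))\alpha_{c'}(n)$. So
$\alpha_c$, and likewise $\beta_c$, is HD0L by Lemma~\ref{lem:tools}(b).

Take two consecutive ones of $\delta$ whose distance exceeds all $|h(c)|$, the
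second at position $i$. Let $n$ be largest such that they lie in different blocks
of the factorization $h(\varphi^n(v(0)))\,h(\varphi^n(v(1)))\cdots$. These two
blocks and the blocks between them come from a factor $cyc'$ of the
$\varphi$-image of a letter, in which exactly the end letters are loud. Let
$zcyc'$ be the shortest prefix of $v$ ending in this word, and put
\[
g(n)=|\beta_c(n)\,h(\varphi^n(y))\,\alpha_{c'}(n)|,\qquad
N(n)=|h(\varphi^n(zcy))\,\alpha_{c'}(n)|.
\]
For every $n$, the stream $\delta$ has a $1$ at position $N(n)$ preceded by $g(n)$
zeros. For the $n$ just chosen, $g(n)$ is the number of zeros between the two
given ones, and $N(n)\le i$.

There are finitely many words $cyc'$. So for one of them
$g(n)\ge N(n)^\varepsilon$ holds on an infinite set of $n$ along which $g$ tends
to infinity. By Lemma~\ref{lem:tools}(e) we may restrict $n$ to an arithmetic
progression on which this remains true and both sequences are dominated.

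If $g$ has rate greater than $1$, then so has $N\ge g$, and we substitute $n=Cm$.
Otherwise $g$ has rate $1$, and the inequality forces $N$ to have rate $1$. A
dominated LRS of rate $1$ is eventually a polynomial, because some iterated
difference of it is an integer sequence tending to zero. Both polynomials are
non-constant, and we substitute $n=C^m$. In either case a sufficiently large
integer $C$ gives the lemma.
\end{proof}

Next we store $\Omega$ at exponentially spaced positions of an HD0L sequence. We
use Minsky's prime encoding of counters~\cite{Min67}, in the form of Conway's
multiplications depending on a residue~\cite{Con72}.

Take a deterministic counter machine that starts with all $d$ counters zero, runs
forever, and never returns to its initial state $q_0$. Each step increments a
counter, or tests a counter and decrements it if it is positive. Each state carries
an output $0$, $1$ or the empty word $\epsilon$. Since $\Omega$ is computable, we
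can choose the machine so that the outputs along its run spell $\Omega$. Choose
primes $P_0>P_1>\dots>P_d$ and let $R=P_0P_1\cdots P_d$.

For a state $q$ and $m\ge2$, the \emph{successor} of $(q,m)$ is determined by the
first applicable clause below.
\begin{enumerate}
\item If $q=q_0$ and one of $P_1,\dots,P_d$ divides $m$, there is no successor.
\item If $P_0$ divides $m$, regard the exponents of $P_1,\dots,P_d$ in $m$ as the
counters, perform one step of the machine, and divide by $P_0$.
\item If one of $P_1,\dots,P_d$ divides $m$, divide by the first of them that does,
and keep $q$.
\item Otherwise there is no successor.
\end{enumerate}
A successor $(q',m')$ has $1\le m'<m$. Its existence, the state $q'$ and the ratio
$m'/m$ depend only on $q$ and $m\bmod R$. Let $\val(q,1)$ be the output of $q$. For
$m\ge2$ let $\val(q,m)=\val(q',m')$, or $\epsilon$ if there is no successor.

If $m=P_0^Tm_0$ with $m_0$ coprime to $R$, then $(q_0,m)$ leads to $(q,m_0)$, where
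$q$ is the state after $T$ steps. So $\val(q_0,m)$ is the output at time $T$ if
$m=P_0^T$, and is $\epsilon$ if $m$ is not a power of $P_0$. Hence
\begin{equation}\label{eq:omega}
\Omega=\val(q_0,1)\,\val(q_0,2)\,\val(q_0,3)\cdots.
\end{equation}

\begin{lemma}\label{lem:store}
Let $k=4^R$. There are HD0L sequences of binary words $B_q(i)$, $i\ge R$, of length
$k^i/2$, which begin and end with $0$ and do not contain $11$, with the following
property. For $1\le m<Ri$, the letters of $B_q(i)$ at positions $4^m$ and $4^m+1$
are $00$, $10$ or $01$, according as $\val(q,m)$ is $\epsilon$, $0$ or $1$.
\end{lemma}

\begin{proof}
Let $B_q(R)$ have the prescribed letters and zeros elsewhere. Now let $i\ge R$ and
$m=Ri+r$ with $0\le r<R$. If $(q,m)$ has a successor $(q',m')$, then $m'=R'i+r'$ for
integers $0<R'<R$ and $0\le r'<R$ depending only on $q$ and $r$. In particular
$m'<Ri$.

Obtain $B_q(i+1)$ from a word of $k^{i+1}/2$ zeros as follows. Write $B_q(i)$ at
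position $0$. For each $r$ for which there is a successor, write $B_{q'}(i)$ at
position $4^m-4^{m'}$. The word written for $r$ lies in the interval
\[ I_r=\bigl[(4^r-\tfrac14)k^i,\ (4^r+\tfrac12)k^i\bigr), \]
and $I_r$ contains $4^m$ and $4^m+1$. So the written words are disjoint, and each is
followed by a gap of at least $k^i/4$ zeros. The gap lengths are LRS of the form
$\gamma k^i+O(4^{(R-1)i})$, hence dominated. By Lemma~\ref{lem:tools}(b) and (d),
the $B_q$ are HD0L.

The stated property follows by induction on $i$. For $m<Ri$ the two positions lie in
the prefix $B_q(i)$. For $m=Ri+r$ they carry zeros if there is no successor.
Otherwise they are the positions $4^{m'}$ and $4^{m'}+1$ of $B_{q'}(i)$.
\end{proof}

The two lemmas together settle the first case.

\begin{proof}[Proof of Theorem~\ref{thm:main} for long periodic factors]
Take $N(m)$ from Lemma~\ref{lem:alarm} with $k=4^R$. Let $u$ consist of zeros, except
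that for every $m\ge m_0$ it contains $11\,B_{q_0}(m)$, with $B_{q_0}(m)$ starting at
position $N(m)-4^m$. The gap after this word has length $N(m+1)-N(m)+O(k^m)$. This is
a dominated LRS, since the rate of $N$ exceeds $k$. So for large $m_0$ the stream $u$
is well defined, and it is morphic by Lemma~\ref{lem:tools}.

The automaton computes $\delta$ by remembering the last $p$ letters of $a$. It waits
for a factor $11$ of $u$, and then for the next $1$ of $\delta$. By
Lemma~\ref{lem:alarm} that $1$ is at position $N(m)$, which is position $4^m$ of
$B_{q_0}(m)$. From this letter of $u$ and the next one it obtains $\val(q_0,m)$. It
writes this value and starts again. By~\eqref{eq:omega} the output is an infinite
suffix of $\Omega$.
\end{proof}

\section{Rigid Blocks}

In this section we assume that $a$ has rigid blocks, with the notation of
Definition~\ref{def:kinds}. We show that a finite automaton reading $a$ and a
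suitable $u$ can evaluate formulas of bounded arithmetic.

For $j=1,2,3$, the $j$-th occurrence of $b$ in $\varphi(b)$ gives an occurrence of
$w_n$ in $w_{n+1}$. Let $U_j(n)$ be its position. Put $\Lambda=\lambda^2$,
$W_x=w_{2x}$, $L(x)=|W_x|$, and
\[
V_j(x)=U_j(2x+1)+U_2(2x)\quad(j=1,2),\qquad \Delta(x)=U_3(2x)-U_2(2x).
\]
The word $W_x$ occurs in $W_{x+1}$ at positions $V_1(x)$ and $V_2(x)$. We call these
occurrences the first and second \emph{slot} of $W_{x+1}$, and say that they have
\emph{level} $x$. Slots of slots are also called slots. The definitions give the
following properties.
\begin{enumerate}
\item[(S1)] In $W_{x+1}$ there are at least $L(x)$ letters before, between and after
the two slots of level $x$.
\item[(S2)] Moving a slot of level $x$ to the right by $\Delta(x)$ gives another
occurrence of $W_x$.
\item[(S3)] $L(x)\le\Delta(x)$, and $2\Delta(x)<\per(W_z)$ for all $z>x$. This uses
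$\Delta(x)\le|w_{2x+1}|$.
\item[(S4)] $L$, $V_1$, $V_2$ and $\Delta$ are LRS of the form
$\gamma\Lambda^x+O(\mu^{2x})$ with $\gamma>0$.
\end{enumerate}

We need delimiters that cannot be confused with factors of $a$. A morphic stream has
$O(n^2)$ factors of length $n$~\cite[Chapter~10]{AS03}, so some binary word $\xi$ does
not occur in $a$. With $r=|\xi|+3$, we call the words $1^r0\,\xi\,(01)^j0^r$, $j\ge1$,
\emph{brackets}. In a bracket, $1^r$ occurs only at the start and $0^r$ only at the
end. Hence two distinct occurrences of brackets never overlap. In the words built
below, brackets are separated only by runs of zeros or by single factors of $a$. So
brackets occur just where we put them, and a finite automaton working with a bounded
delay can locate the finitely many that we use.

\begin{definition}
A \emph{gadget} of \emph{scale} $c\ge1$ is an HD0L sequence $F$ of binary words with
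$|F(y)|=L(cy)$. If $W_{cy}$ occurs in $a$ at position $i$, and $i+D\ge0$, then the word
of pairs
\[ \bigl(a(i+D+j),\,F(y)(j)\bigr),\qquad 0\le j<L(cy), \]
is a \emph{trace} of $F(y)$ at \emph{displacement} $D$.
\end{definition}

The sequence $W$ itself is a gadget of scale $1$. A copy of $W_z$ used in this way is
a \emph{probe} of level $z$. It \emph{matches} if the two components of its trace are
equal. A match at a displacement $D$ with $0<|D|<L(z)$ makes $|D|$ a period of $W_z$.
Therefore
\begin{equation}\label{eq:probe}
\text{if $|D|<\per(W_z)$, then a probe of level $z$ matches if and only if $D=0$.}
\end{equation}

Larger gadgets are made by two operations. In both we start from a word of $L(x)$
zeros, divided into slots like $W_x$. To \emph{insert} $F(y)$ of scale $c$ on side
$j\in\{1,2\}$ with displacement $D$, take the $j$-th slot of level $x-1$ and descend
through first slots to level $cy$. Then write $F(y)$ starting $D$ positions to the
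right of the start of this slot, and overwrite the adjacent zeros by an opening and a
closing bracket. Each application of an operation uses new brackets for each side,
the same for all $y$.
\begin{itemize}
\item Let $F_1,F_2$ have scales $c_1,c_2$, let $c=1+\max(c_1,c_2)$, and let $f_1,f_2$
be LRS of size $O(\Lambda^y)$. The $y$-th word of $\Pair(F_1,F_2;f_1,f_2)$ is obtained
from $L(cy)$ zeros by inserting $F_j(y)$ on side $j$ with displacement $f_j(y)$, for
$j=1,2$.
\item Let $F$ have scale $c$, let $f$ be an integer polynomial, and let $H\ge1$ be an
integer. For a large constant $z_*$, let $G(z_*)$ consist of $L(cz_*)$ zeros. Obtain
$G(y+1)$ from $L(cy+c)$ zeros by inserting $G(y)$ on side $1$, without displacement or
brackets, and $F(y)$ on side $2$ with displacement $f(y)$. The $y$-th word of
$\Loop(F;f,H)$ is $G(Hy)$.
\end{itemize}
Thus the $y$-th word of $\Loop(F;f,H)$ contains, from left to right, the words $F(z)$
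for $z_*\le z<Hy$, each displaced by $f(z)$ from a slot of level $cz$. Displacements add
up: in a trace at displacement $D$, a word inserted with displacement $D'$ has a trace
at displacement $D+D'$.

\begin{lemma}
For large indices both operations are well defined. They give gadgets, of scale $c$
and $cH$ respectively.
\end{lemma}

\begin{proof}
The position of each slot used is a value of $V_j$ plus a sum of values of $V_1$ over
a range whose bounds are linear in $y$. By (S4), each of the three gaps of zeros
therefore has a length that is an LRS of the form $\gamma\Lambda^{cy}+O(\nu^y)$ with
$\nu<\Lambda^c$. Displacements and brackets contribute only to the error term; for
$\Pair$ this uses $c\ge2$. By (S1) we have $\gamma>0$. So the lengths are dominated,
and in particular eventually positive. Now apply Lemma~\ref{lem:tools}(a), (b) and (d).
\end{proof}

Nested loops contain probes of all levels down to a constant. The low ones may be
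displaced by much more than their length, and then \eqref{eq:probe} says nothing about
them. The next lemma removes their contribution without determining it.

\begin{lemma}\label{lem:cancel}
Let $P$ be obtained from $W$ by one or more applications of $\Loop$, and let
\[ T=\Pair(P,P;\,0,\,\Delta(y-1)). \]
For a probe in $P(y)$, let $z$ be its level and $d$ the sum of the displacements with
which it was inserted. Suppose that $|D+d|<L(y-2)$ for all these probes. Then, in every
trace of $T(y)$ at displacement $D$, the number of matching probes is congruent modulo
$2$ to the number of probes in $P(y)$ with $z\ge y$ and $D+d=0$.
\end{lemma}

\begin{proof}
Each probe of $P(y)$ has two copies in $T(y)$. With $E=D+d$, the first is displaced by
$E$ from its slot and the second by $E+\Delta(y-1)$.

If $z\ge y$, then (S3) gives $|E|<\per(W_z)$ and
$0<E+\Delta(y-1)<2\Delta(y-1)<\per(W_z)$. By \eqref{eq:probe} the first copy matches
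exactly if $E=0$, and the second does not match.

If $z=y-1$, then by (S2) both copies are displaced by $E$ from an occurrence of
$W_{y-1}$. Since $|E|<L(y-2)<\per(W_{y-1})$, both match if $E=0$, and neither matches
otherwise.

If $z\le y-2$, then the slot of each copy lies in a slot of level $y-1$, at the same
relative position for both copies. By (S1) it has distance at least $L(y-2)$ from the
ends of that enclosing slot. So the first copy, although displaced by $E$, stays inside
its enclosing slot. The second copy lies at the same relative position inside its own
enclosing slot moved by $\Delta(y-1)$, which by (S2) is again an occurrence of
$W_{y-1}$. Hence the two copies are compared with the same word, and both match or
neither does.
\end{proof}

We use the displacement to pass a tuple of numbers to a gadget. For
$\bar y=(y_0,\dots,y_t)$ put
\[ \langle\bar y\rangle=\sum_{i=0}^t y_i^{\,2i+4}. \]
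Call $\bar y$ \emph{$H$-bounded} if $y_0\le y_i<Hy_0$ for all $i$.

\begin{definition}
A relation $S\subseteq\nat^{t+1}$ is \emph{testable} if for every integer $H\ge2$ there
are a gadget $F$, built from $W$ by one or more applications of $\Pair$ and $\Loop$,
and a regular language $K$ with the following property. For all $H$-bounded $\bar y$
with $y_0$ sufficiently large, and all traces of $F(y_t)$ at displacement
$\langle\bar y\rangle$, the trace is in $K$ if and only if $\bar y\in S$.
\end{definition}

The basic tests guess the tuple, subtract its code, and check an equation at the same
time.

\begin{lemma}\label{lem:atom}
If $g_0,\dots,g_t$ are integer polynomials of degree at most $2$, then the relation
$g_0(y_0)+\dots+g_t(y_t)=0$ is testable.
\end{lemma}

\begin{proof}
Put $f_i(z)=g_i(z)-z^{2i+4}$ and
\[ P=\Loop(\cdots\Loop(\Loop(W;f_t,H);f_{t-1},H)\cdots;f_0,H). \]
Let $F$ be the gadget $T$ of Lemma~\ref{lem:cancel}, and let $K$ accept if the number of
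matching probes is odd. This is a regular condition, since the probes are marked by
their brackets.

Let $\bar y$ be $H$-bounded, $y=y_t$ and $D=\langle\bar y\rangle$. The word $P(y)$ has one
probe for each tuple $\bar z=(z_0,\dots,z_t)$ with $z_0<Hy$ and $z_{i+1}<Hz_i$ whose
entries are at least the starting constants of the loops. This probe has level $z_t$, and
\[ D+d=\sum_{i=0}^t\bigl(y_i^{\,2i+4}-z_i^{\,2i+4}\bigr)+\sum_{i=0}^t g_i(z_i). \]
All $y_i$ and $z_i$ are $O(y_0)$. So $D+d$ is polynomially bounded in $y_0$, and
Lemma~\ref{lem:cancel} applies for large $y_0$.

Suppose $\bar z\ne\bar y$, and let $i$ be largest with $z_i\ne y_i$. The $i$-th term of
the first sum has absolute value at least $y_i^{\,2i+3}\ge y_0^{\,2i+3}$, while all other
terms together are $O(y_0^{\,2i+2})$. So $D+d\ne0$ for large $y_0$. The tuple
$\bar z=\bar y$ does occur for large $y_0$, because $\bar y$ is $H$-bounded. Its probe has
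level $y$, and $D+d=\sum_i g_i(y_i)$. Hence the number of matches is odd exactly if this
sum is zero.
\end{proof}

For quantifiers we use another loop. Its early iterations give unreliable answers, but
an equality test is now available to tell where the reliable ones begin.

\begin{lemma}\label{lem:closure}
Testable relations of the same arity are closed under Boolean operations. If
$S(\bar y,z)$ is testable, then so is
$\exists z\,(y_0\le z\le3y_0\wedge S(\bar y,z))$.
\end{lemma}

\begin{proof}
For negation, complement $K$. A trace of $\Pair(F_1,F_2;0,0)$ contains bracketed traces
of both arguments, at the same index and displacement. So an automaton can evaluate both
tests, which gives conjunction.

For the quantifier, let $H$ be given. Take gadgets, for the bound $4H$, for the three
relations
\[ S(\bar y,z),\qquad z=y_0,\qquad z=3y_0. \]
The last two exist by Lemma~\ref{lem:atom}. Combine them by $\Pair$ into one gadget $F$,
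and form $\Loop(F;z^{2t+6},4)$. Consider a trace of its $y_t$-th word at displacement
$\langle\bar y\rangle$. It contains, for $z_*\le z<4y_t$ in increasing order, a trace of
$F(z)$ at displacement $\langle\bar y,z\rangle$. From each of these an automaton obtains
three answers.

For large $y_0$ the loop includes all $z$ with $y_0\le z\le3y_0$. For every $z\ge y_0$ in
the loop, the tuple $(\bar y,z)$ is $4H$-bounded, so all three answers are correct. Hence
the \emph{last} iteration in which the second answer is positive is $z=y_0$. Among the
later iterations, the only one with a positive third answer is $z=3y_0$. We accept if the
first answer is positive in one of these two iterations or in between. This is a regular
condition on the sequence of answers.
\end{proof}

Let $\mathcal{A}_n$ be the structure with domain $\{0,\dots,n\}$ and the relations
$v_1+v_2=v_3$ and $v_1^2=v_2$. The last two lemmas give its whole first-order theory.

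\begin{lemma}\label{lem:arith}
For every first-order sentence $\psi$, the set $\{n\mid\mathcal{A}_n\models\psi\}$ is
testable.
\end{lemma}

\begin{proof}
Put $y_0=n$ and represent $v_i$ by $y_i=n+v_i$. Let all quantifiers range over $[n,3n]$.
The representatives are the $y$ satisfying $\exists y'\,(y'=y+n)$. The relation
$v_1+v_2=v_3$ becomes $y_1+y_2=y_3+n$. Since $2(n+v)^2-(2n+v)^2+2n^2=v^2$, the relation
$v_1^2=v_2$ becomes
\[ \exists y'\,\bigl(y'=y_1+n\ \wedge\ 2y_1^2-(y')^2+2n^2=y_2-n\bigr). \]
Each of these equations, regarded as a relation in all variables in scope, is testable by
Lemma~\ref{lem:atom}. Induction on the translated sentence with Lemma~\ref{lem:closure}
finishes the proof.
\end{proof}

The last ingredient is a description of $\Omega$ by two such sentences.

\begin{lemma}\label{lem:sentences}
There are sentences $\psi_0,\psi_1$ and numbers $n_0<n_1<\cdots$ such that
$\mathcal{A}_n\models\psi_j$ if and only if $n=n_i$ for some $i$ with $\Omega(i)=j$.
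\end{lemma}

\begin{proof}
By the theorem of Davis, Putnam, Robinson and Matiyasevich~\cite{Mat93}, every recursively
enumerable set is existentially definable in $(\nat,0,1,+,\cdot)$. The constants are
definable without quantifiers from addition and squaring, and $z=xy$ is equivalent to
$(x+y)^2=x^2+y^2+z+z$. So $\{i\mid\Omega(i)=j\}$ is defined over $\nat$ by an existential
formula $\theta_j(i)$ in our two relations. If $\theta_j(i)$ holds in $\mathcal{A}_t$, it
holds in all larger structures and in $\nat$. If it holds in $\nat$, it holds in some
$\mathcal{A}_t$.

Let $t(i)$ be the least $t\ge i$ such that $\theta_0(i')\vee\theta_1(i')$ holds in
$\mathcal{A}_t$ for all $i'\le i$. This function is non-decreasing, so $n_i=i+t(i)$ is
strictly increasing. In $\mathcal{A}_n$ the order and the largest element $n$ are
definable. So is the relation $t=t(i)$, by relativizing quantifiers to initial segments.
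Take for $\psi_j$ the sentence
$\exists i\,\exists t\,(i+t=n\wedge t=t(i)\wedge\theta_j(i))$.
\end{proof}

We can now settle the second case. By Lemma~\ref{lem:kinds} this completes the proof of
the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main} for rigid blocks]
For $j=0,1$, Lemma~\ref{lem:arith} gives a gadget $F_j$ and a regular language $K_j$
testing $\psi_j$. Let $F=\Pair(F_0,F_1;y^4,y^4)$, and let $c$ be its scale.

The letter $b$ occurs more than once in $\varphi^\omega(s)$, so this fixed point has a
prefix $xb$ with $x$ non-empty. The word $\varphi^{2c}(x)$ is a prefix longer than $x$, and
hence equals $xbx'$ for some $x'$. For every $m$ it follows that
\[ a=\pi(\varphi^{2cm}(x))\prod_{n\ge m}W_{cn}\,\pi(\varphi^{2cn}(x')). \]
For a sufficiently large $m$, define
\[ u=0^{|\varphi^{2cm}(x)|}\prod_{n\ge m}F(n)\,0^{|\varphi^{2cn}(x')|}. \]
This stream is morphic by Lemma~\ref{lem:tools}(a) and (c).

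Every $F(n)$ is aligned with an occurrence of $W_{cn}$ in $a$. So the sequence of pairs
$(a(i),u(i))$ contains, for $n=m,m+1,\dots$, bracketed traces of $F_0(n)$ and $F_1(n)$ at
displacement $n^4=\langle n\rangle$. The automaton writes $j$ whenever it has read such a
trace of $F_j(n)$ that belongs to $K_j$, that is, whenever $\mathcal{A}_n\models\psi_j$. By
Lemma~\ref{lem:sentences} its output is an infinite suffix of $\Omega$.
\end{proof}

\section{Using a Single Zip}

In this section we draw two consequences. The first is that one fixed pair of morphic
streams, zipped once, can stand in for arbitrary stream specifications. We state it for
$\ms$, but any morphic stream that is not ultimately periodic would do.

\begin{corollary}
There is a morphic stream $u$ over $\{0,1\}$ such that the following holds for finite
stream specifications $(\Sigma_d,\Sigma_s,R_d,R_s)$ in the sense of~\cite{ZR09}.
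\begin{enumerate}
\item From a specification with a given finite set of data elements and a ground stream
term $t$, one can compute a finite-state function $f$ such that $t$ and $f(\zip(\ms,u))$
produce the same finite or infinite sequence.
\item From any specification one can compute a finite-state function $f$ such that
$R_d\cup R_s\cup\{x:\sigma\to\mathsf{overflow}\}$ is balanced outermost terminating if and
only if $f(\zip(\ms,u))$ is productive.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $u$ from Theorem~\ref{thm:main}. A machine can print the sequence produced by $t$ by
searching through all reductions, so universality gives the first claim. By Proposition~2
and Theorem~4 of~\cite{ZR09}, the extended system is balanced outermost terminating exactly
if every ground stream term reduces to a term with root `:'. This is a $\Pi^0_2$ property,
so the second claim follows from $\Pi^0_2$-completeness.
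\end{proof}

The second consequence says exactly when the theorems of Dekking and of Carton and Thomas
survive the addition of a second morphic stream.

\begin{corollary}
For a morphic stream $a$ the following are equivalent:
\begin{enumerate}
\item $a$ is ultimately periodic,
\item $\zip(a,u)$ is morphic for every morphic $u$,
\item the monadic second-order theory of $(\nat,<,a,u)$ is decidable for every morphic $u$.
\end{enumerate}
The same holds if $u$ ranges over binary morphic streams only.
\end{corollary}

\begin{proof}
If $a$ is ultimately periodic, then the second statement is part of Theorem~\ref{thm:main}.
The third follows from~\cite{CT02}, as $a$ is monadically definable in $(\nat,<)$.
Otherwise, take $u$ from Theorem~\ref{thm:main}. Productivity of $f(\zip(a,u))$ is
expressed by a monadic sentence, computable from $f$, over either of the structures
$(\nat,<,a,u)$ and $(\nat,<,\zip(a,u))$. So both theories are undecidable, and
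by~\cite{CT02} the stream $\zip(a,u)$ is not morphic.
\end{proof}

\section{Conclusions}

We have shown that a morphic stream is either ultimately periodic or becomes universal when
zipped with a suitable morphic partner. Hence no sound effective method, whether based on
termination or not, proves all productive terms $f(\zip(a,u))$ productive. None refutes all
the others either. This remains true when $a$ is any fixed morphic stream that is not
ultimately periodic, and $u$ is its fixed partner. Decision procedures that take the
identity of data into account must therefore restrict the function $f$ or the relation
between the zipped streams. Forbidding feedback through branching symbols is not enough.

The partner $u$ depends on $a$ and is built for the purpose. So the theorem does not settle
particular pairs, such as the squares and the cubes, whose monadic theory is posed as an
open problem in~\cite{BKN}. Also, for rigid blocks our automaton counts modulo two, which
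first-order logic over $(\nat,<)$ cannot do. We leave open whether every morphic stream that
is not ultimately periodic has a morphic partner with an undecidable first-order theory.

\end{document}
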